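# Nearly Minimax Robust Estimation on Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network regression is a structured linear model in which each of $n$ observations measures the difference between two node values. We study the estimation of the difference between two given nodes when the errors are centered with covariance at most $\sigma^2\operatorname{diag}(r)$, with $r$ known, and up to $m$ responses are replaced by outliers that may depend on the errors. Let $R_k$ be the least energy of a unit flow between the two nodes that carries at most $1/k$ on each edge. On every network, the minimax mean squared error is at least $\sigma^2(2m+1)R_{2m+1}/54$. For each integer $k$ up to the edge connectivity of the two nodes, we construct an equivariant estimator, computable in polynomial time, whose mean squared error is at most $C\sigma^2\log^3(2n)\{k/(k-2m)\}^2kR_k$ for all $m<k/2$. This determines the minimax risk up to logarithmic factors and a small relative change in $m$. The largest $k$ gives the highest possible breakdown point for the difference. The lower bound uses uncorrelated errors; a version for independent errors holds when few capacity constraints are active.

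*Key words and phrases.* Structured regression, local breakdown point, minimax risk, effective resistance, multiroute flow, state estimation.

## 1. Introduction

The number of outliers that a regression can withstand is limited by the linear dependencies in its design. If at most $M$ of the $n$ rows lie in a common hyperplane through the origin, with $M$ attained, the best breakdown point of an equivariant estimator is $\lfloor(n-M+1)/2\rfloor/n$ [Mili and Coakley (1996), Müller (1995)]. Mili and Coakley showed that suitably tuned trimmed estimators reach this value. Their motivation was state estimation in electric networks, where one poorly measured node can fix the breakdown point of the whole system. They closed by asking about local breakdown, in the sense of Mili, Cheniae and Rousseeuw (1994), and about the effect of structure on the bias below the breakdown point.

Behind both questions lies a practical one. Given a network and a number of bad measurements, how accurately can a particular state be recovered, and by what feasible computation?

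Without outliers the answer is classical. The variance of the least squares estimate of a difference is an effective resistance [Tjur (1991), Barooah and Hespanha (2007)]. Chen, Xi and Yu (2024) give corresponding minimax bounds for arbitrary two-way layouts, using estimators built from flows and paths.

With outliers, much is known about breakdown [He, Jurečková, Koenker and Portnoy (1990), Mizera and Müller (1999), Cho, Chen and Ding (2009)]. There are also error bounds for particular procedures, including the $L_1$ and Huber estimators at fixed designs [Flores (2015)] and truncated least squares on graphs [Huang, Liang, Bajaj and Huang (2017)]. Minimax rates are available for Gaussian random designs [Diakonikolas, Gao, Kane, Pensia and Xie (2026)]. These results do not identify the best accuracy on a given network. Nor does a high breakdown point ensure it: Section 5.5 shows that least trimmed squares and $L_1$ regression can each miss it by a power of $n$.

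This paper answers the question, up to logarithmic factors and a small relative change in the number of outliers, for every network of difference measurements. The design is known, only responses are contaminated, and the errors obey a covariance bound of Gauss–Markov type. Let $N$ be the edge connectivity between the two nodes of interest, and let $R_k$ be their effective resistance when no edge may carry more than a fraction $1/k$ of the current. For integers $2m<k\le N$, the minimax mean squared error $\mathcal M_m$ under $m$ outliers satisfies

$$
\frac{\sigma^2}{54}\,(2m+1)R_{2m+1}\;\le\;\mathcal M_m\;\le\;C\sigma^2\log^3(2n)\Big(\frac{k}{k-2m}\Big)^2kR_k. \tag{1.1}
$$

At $m=0$ the left side is proportional to the ordinary effective resistance. It becomes infinite exactly when $2m\ge N$, which is the breakdown bound. Thus one convex flow problem links these two classical results and describes the range between them.

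The upper bound is attained in polynomial time by an estimator that uses $k$ but neither $m$ nor $\sigma$. It applies a lasso to sums of observations along a random path. Its analysis needs no expansion, leverage or restricted eigenvalue condition. A maximum principle for paths takes their place.

Section 2 introduces the model and $R_k$. Section 3 proves the lower bounds. Section 4 defines the estimators, and Section 5 bounds their risk and breakdown point. Section 6 discusses what remains open. Throughout, $C$ denotes a universal constant that may change from line to line.

## 2. Structured regression on a network

Consider a connected multigraph without loops, with $p+1$ nodes and $n$ edges. Each edge $e$ is directed from $e^-$ to $e^+$ and has a known weight $r_e>0$. For node values $\theta$, put $(\nabla\theta)_e=\theta_{e^+}-\theta_{e^-}$. Node values matter only up to an additive constant. Fixing one of them at zero makes $\nabla$ an $n\times p$ design matrix of full rank.

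**Definition 2.1.** A *network regression with $m$ outliers* is the model

$$
y=\nabla\theta+\varepsilon+o,\qquad E\varepsilon=0,\qquad \operatorname{Cov}(\varepsilon)\preceq\sigma^2\operatorname{diag}(r), \tag{2.1}
$$

where $o$ has at most $m$ nonzero entries. The positions and values of these entries may depend on $\varepsilon$ in any way.

Reversing an edge and changing the sign of its observation preserves the model. We do so freely.

Fix distinct nodes $a$ and $b$. The target is $\Delta=\Delta(\theta)=\theta_b-\theta_a$. Let $N=N(a,b)$ be the smallest number of edges whose removal separates $a$ from $b$. The minimum of $N(a,b)$ over all pairs is the number $n-M$ of Section 1.

A *flow of value $\ell$* is an edge vector $F$ with $F\cdot\nabla\theta=\ell\,\Delta(\theta)$ for all $\theta$. This is the usual conservation law with source $a$ and sink $b$. The flows of value 1, or *unit flows*, are therefore the coefficient vectors of the linear unbiased estimators of $\Delta$. Write $\|f\|_r^2=\sum_e r_ef_e^2$.

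**Definition 2.2.** For real $k>0$, the *$k$-route resistance* between $a$ and $b$ is

$$
R_k=R_k(a,b)=\min\{\|f\|_r^2:\ f\text{ is a unit flow and }|f_e|\le1/k\text{ for all }e\},
$$

with $R_k=\infty$ if there is no such flow.

Flows with this constraint are known as multiroute flows [Kishimoto (1996)]. The function $R_k$ is nondecreasing, and $R_1$ is the effective resistance. By the max-flow min-cut theorem, $R_k$ is finite exactly when $k\le N$.

**Example 1 (Power flows and two-way tables).** In the linearized model of a power system, a line flow divided by the line's susceptance measures a difference of phase angles. Several meters on one line give parallel edges. Injection measurements are considered in Section 5.4. Additive two-way tables with any pattern of missing or replicated cells also have the form (2.1), after a change of sign in the column effects. So does the term value problem of Ruckstuhl, Stahel and Dressler (1993).

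**Example 2 (Long detours).** Take $r_e=1$ and join $a$ to $b$ by $K$ sections in series. Each section consists of one direct edge and two parallel detours of $K$ edges each. Then $R_1\le K$, and the effective resistance is at most $2K$ after any two edges are deleted. However, $R_3=K(1+2K)/9$. By (1.1), one outlier raises the minimax risk from order $\sigma^2K$ to at least order $\sigma^2K^2$. The variance left after deleting $2m$ observations can thus be far smaller than the risk.

## 3. Lower bounds for the risk

### 3.1. Definitions

For an estimator $T$ of $\Delta$, put

$$
\operatorname{Risk}_m(T)=\sup E\{T(y)-\Delta(\theta)\}^2,\qquad \mathcal M_m=\inf_T\operatorname{Risk}_m(T).
$$

The supremum is over $\theta$ and all laws of $(\varepsilon,o)$ allowed in (2.1). The infimum is over all measurable estimators, which may use $m$ and $\sigma$.

We call $T$ *equivariant* if $T(cy+\nabla v)=cT(y)+\Delta(v)$ for all real $c$ and all $v$. Its *breakdown point* is the smallest fraction of responses whose replacement can make it unbounded. Its *exact fit point* is the smallest fraction whose replacement can change its value at a sample $y=\nabla\theta$. Both notions are local, since they concern only $\Delta$.

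### 3.2. Lower bounds on the minimax risk

The usual breakdown argument splits a change in $2m$ responses between two competing explanations. In the following lemma, the errors absorb the change in all other responses.

**Lemma 3.1.** *Let $(v,q)$ be a random pair taking finitely many values, where $v$ is a vector of node values and $q\in[0,1]^n$. Suppose that $q_e>0$ whenever $(\nabla v)_e\ne0$, and that*

$$
E\Big[(\nabla v)_e^2\,\frac{1-q_e}{q_e}\Big]\le\sigma^2r_e\quad\text{for all }e, \tag{3.1}
$$

*where the integrand is zero if $(\nabla v)_e=0$. Given $(v,q)$, let $S$ contain each edge $e$ independently with probability $q_e$. Then*

$$
\mathcal M_m\ge E\big[\Delta(v)^2\,1\{|S|\le2m\}\big].
$$

*The bound remains true if only uncorrelated errors are allowed. If $(v,q)$ is nonrandom, it remains true if only independent errors are allowed.*

**Proof.** Put $u_e=(\nabla v)_e(1-1\{e\in S\}/q_e)$, with $u_e=0$ if $(\nabla v)_e=0$. Given $(v,q)$, these variables are independent and centered. By (3.1), both $u$ and $-u$ are admissible error vectors.

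The vector $u-\nabla v$ vanishes outside $S$. When $|S|\le2m$, write $2(u-\nabla v)=o^--o^+$, where each of $o^\pm$ has at most $m$ nonzero entries. Otherwise put $o^\pm=0$. On the event $|S|\le 2m$ we have, for every $\theta'$,

$$
\nabla(\theta'-v)+u+o^+=\nabla(\theta'+v)-u+o^-. \tag{3.2}
$$

Average the mean squared error of any $T$ over the two laws $(u,o^+)$ and $(-u,o^-)$, and over $\theta$ uniform on $[-K,K]^p$. For each outcome of $(v,q,S)$, substitute $\theta=\theta'-v$ under the first law and $\theta=\theta'+v$ under the second. The two ranges of $\theta'$ overlap in a fraction of their volume that tends to 1 as $K\to\infty$. When (3.2) holds, the data coincide and the two targets differ by $2\Delta(v)$. The average of the two squared errors is then at least $\Delta(v)^2$. Let $K\to\infty$. □

We use two further facts. First, if a sum of independent Bernoulli variables has integer mean $j$, then it is at most $j$ with probability at least $1/2$ [Jogdeo and Samuels (1968)]. By monotonicity, the same holds if its mean is at most $j$.

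Second, let $0<\ell\le N$, and let $F$ be $\ell$ times the flow that attains $R_\ell$. Orient the edges so that $F\ge0$. The Lagrange multipliers of the conservation constraints give node values $V$ with

$$
(\nabla V)_e=r_eF_e\ \text{ if }F_e<1,\qquad(\nabla V)_e\ge r_e\ \text{ if }F_e=1. \tag{3.3}
$$

Consequently $D=\Delta(V)$ satisfies

$$
\ell D=F\cdot\nabla V\ge\|F\|_r^2=\ell^2R_\ell>0. \tag{3.4}
$$

**Theorem 3.1.** *On every network and for every $m\ge0$,*

$$
\mathcal M_m\ge\frac{\sigma^2}{54}(2m+1)R_{2m+1}.
$$

*This holds even if the errors are required to be uncorrelated.*

**Proof.** If $N\le2m$, take $v$ to be a large multiple of the indicator of one side of a minimum cut. Put $q_e=1$ on the cut and $q_e=0$ elsewhere. Lemma 3.1 gives $\mathcal M_m=\infty$.

Otherwise take $F,V,D$ as above with $\ell=2m+1/3$. Choose $\tau$ uniformly in $(V_a,V_b)$, and put

$$
v_x=\sigma\sqrt D\;1\{V_x>\tau\}.
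$$

Let $q_e=F_e$ on the edges of this random cut and $q_e=0$ elsewhere. By (3.3), every edge of the cut has $F_e>0$ and points toward the side containing $b$. Hence $\sum_eq_e=\ell$.

An edge belongs to the cut with probability at most $(\nabla V)_e/D$. If $0<F_e<1$, the left side of (3.1) is therefore at most

$$
\frac{r_eF_e}{D}\cdot\sigma^2D\cdot\frac{1-F_e}{F_e}\le\sigma^2r_e.
$$

For all other edges it is zero.

Given $\tau$, form $S'$ by keeping each element of $S$ independently with probability $2m/\ell$. Then $|S'|$ has mean $2m$, and $|S\setminus S'|$ has mean $1/3$. Thus $\Pr(|S|\le2m)\ge1/2-1/3$. Lemma 3.1 and (3.4) give

$$
\mathcal M_m\ge\sigma^2D/6\ge\sigma^2\ell R_\ell/6.
$$

It remains to replace $\ell$ by $k=2m+1$. The flows with entries in $[0,1]$ and value in $[2m,k]$ form a polytope with integral vertices. Hence $F=\frac23F'+\frac13F''$, where $F'$ and $F''$ lie in this polytope and have values $2m$ and $k$. Since $0\le F''\le3F$, we obtain $k^2R_k\le9\ell^2R_\ell$. As $\ell<k$, it follows that $\ell R_\ell\ge kR_k/9$. □

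The errors in this proof are independent given the cut. When few capacity constraints are active, the conditioning is unnecessary.

**Theorem 3.2.** *Let $m\ge1$ and $k\le N$. Suppose that the flow attaining $R_k$ has $|f_e|=1/k$ on at most $m$ edges. Then the minimax risk is at least $\sigma^2mR_k/2$, even if the errors are required to be independent.*

**Proof.** Take $F,V,D$ with $\ell=k$, and put

$$
v=\sigma\Big(\frac m{kD}\Big)^{1/2}V,\qquad q_e=\frac{(\nabla v)_e^2}{\sigma^2r_e+(\nabla v)_e^2}.
$$

Condition (3.1) holds. The edges with $F_e=1$ contribute at most $m$ to $\sum q_e$. By (3.3) and (3.4), the others contribute at most $m\|F\|_r^2/(kD)\le m$. Thus $\Pr(|S|\le2m)\ge1/2$. Since $\Delta(v)^2=\sigma^2mD/k\ge\sigma^2mR_k$, Lemma 3.1 completes the proof. □

The hypothesis holds on any network in which every observation is replicated more than $k$ times with equal weights. It also holds on the equally weighted complete graph when $k\le p-1$, since only the edge $ab$ can then be saturated.

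**Remark 3.1.** Some power of $k/(k-2m)$ is needed in (1.1). For $n$ parallel edges with $r_e=1$ and $k=n$, we have $kR_k=1$. Lemma 3.1, with $q_e=2m/n$ and $\Delta(v)^2=2m\sigma^2/(n-2m)$, gives $\mathcal M_m\ge\sigma^2m/(n-2m)$.

## 4. Flow estimators

### 4.1. Definition of flow estimators

Fix an integer $k$ with $1\le k\le N$. We first choose a nearly optimal flow with no very small nonzero entries.

**Lemma 4.1.** *There is a unit flow $f$ with $\|f\|_r^2\le4R_k$ whose support, oriented along the flow, is acyclic and satisfies*

$$
\frac1{2nk}\le f_e\le\frac1k. \tag{4.1}
$$

**Proof.** The flow $f^*$ attaining $R_k$ is acyclic, since reducing the flow around a directed cycle lowers the energy. By integrality and Carathéodory's theorem, $kf^*$ is a convex combination of at most $n+1$ zero-one flows of value $k$ within its oriented support. Discard those with coefficient below $1/(2n)$. At least one remains, so the discarded coefficients sum to less than $1/2$. Renormalize and divide by $k$. The result satisfies (4.1) on its support, and $0\le f\le2f^*$. □

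From now on we discard the edges outside the support of $f$.

Let $P$ be the random path that starts at $a$ and leaves each node along an outgoing edge chosen with probability proportional to $f_e$. This is the standard path representation of an acyclic flow [Lyons and Peres (2016)]. The path ends at $b$ and contains $e$ with probability $f_e$. Given $e\in P$, its parts before and after $e$ are independent. Its reversal is the corresponding path for the reversed flow.

We write $\langle\cdot\rangle$ for averages over $P$, reserving $E$ for the errors. Put $1_e=1\{e\in P\}$ and $u(P)=\sum_{e\in P}u_e$. Every path gives an estimate of $\Delta$, because

$$
y(P)=\Delta+\varepsilon(P)+o(P).
$$

For $\lambda>0$, consider the convex problem

$$
\min_{\tau,\,s}\ \ \tfrac12\big\langle\{y(P)-\tau-s(P)\}^2\big\rangle+\lambda\|s\|_1, \tag{4.2}
$$

where $\tau$ is real and $s$ is an edge vector. The minimizers form a nonempty compact convex set. Let $\tau_\lambda$ be the midpoint of the interval of their $\tau$-coordinates.

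Penalizing an outlier vector in this way is a familiar form of Huber's estimator [She and Owen (2011); for power systems, Kekatos and Giannakis (2013)]. The difference here is that the quadratic term measures disagreement between entire paths.

Put $\Lambda=\max_e|\langle\{y(P)-f\cdot y\}1_e\rangle|$. For $\lambda>\Lambda$, the unique solution of (4.2) is $(\tau,s)=(f\cdot y,0)$.

**Definition 4.1.** If $\Lambda=0$, the *flow estimator* $T_k$ is $f\cdot y$. Otherwise, for all integers $j$, put

$$
\lambda_j=2^{-j}\Lambda,\qquad J_j=\bigcap_{i\le j}\,[\tau_{\lambda_i}-k\lambda_i,\ \tau_{\lambda_i}+k\lambda_i].
$$

Then $T_k$ is the midpoint of the last nonempty $J_j$. If all the $J_j$ are nonempty, it is their common point.

This selection rule follows Lepskii (1990) and Goldenshluger and Nemirovski (1997). It requires no estimate of scale.

### 4.2. Equivariance and computation

Adding $\nabla v$ to $y$ adds $\Delta(v)$ to every path sum and leaves $\Lambda$ unchanged. Multiplying $y$ by $c\ne0$ multiplies each $\lambda_j$ by $|c|$ and each $\tau_{\lambda_j}$ by $c$. Also $T_k(0)=0$. Thus $T_k$ is equivariant.

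No paths need be sampled or enumerated. The matrix $B_{ee'}=\langle1_e1_{e'}\rangle$ is obtained by dynamic programming on the acyclic support. With $u=y-s$, the average in (4.2) equals

$$
u^{\mathsf T}Bu-2\tau f\cdot u+\tau^2.
$$

Both (4.2) and Definition 2.2 are therefore convex quadratic programs. For rational data, such programs can be solved exactly in polynomial time [Kozlov, Tarasov and Khachiyan (1979)]. Linear programming gives the decomposition in Lemma 4.1 and the two endpoints that define $\tau_\lambda$.

The intervals with $i<0$ are nested, so the computation starts at $j=-1$. To obtain $T_k$ within $\zeta$, it can stop when $J_j$ is empty or $2k\lambda_j\le\zeta$. The running time is polynomial in the input length and $\log(1/\zeta)$, whatever the number of outliers.

## 5. Risk and breakdown bounds of flow estimators

Put $L=\lceil\log_2(2n)\rceil$. For an edge vector $\beta$, let $\varphi_e$ be the conditional mean, given $e\in P$, of the sum of $\beta$ along $P$ up to and including $e$. Define $\psi_e$ in the same way from the part of $P$ that starts with $e$. By the Markov property and acyclicity, these are the unique solutions of

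$$
\varphi=\beta+Q\varphi,\qquad\psi=\beta+Q'\psi. \tag{5.1}
$$

Here $(Q\varphi)_e$ is the $f$-weighted average of $\varphi$ over the edges entering $e^-$, and is zero if $e^-=a$. Likewise $(Q'\psi)_e$ is the $f$-weighted average over the edges leaving $e^+$, and is zero if $e^+=b$.

### 5.1. A maximum principle

We shall reweight the paths by $1-\beta(P)$ so that the resulting flow avoids the outliers. The next lemma does this with bounded coefficients, wherever the outliers lie.

**Lemma 5.1.** *Assign to each edge a set $\mathcal C_e$ equal to $\mathbb R$, $[0,\infty)$, $(-\infty,0]$ or $\{0\}$. There is a vector $\beta$ with $\beta_e\in\mathcal C_e$ such that*

$$
\alpha_e=\langle\{1-\beta(P)\}1_e\rangle,\qquad\nu=\langle1-\beta(P)\rangle
$$

*and the vectors $\varphi,\psi$ of (5.1) have the following properties:*

1. *$0\le\varphi_e,\psi_e\le1$ and $|\beta_e|\le1$ for all $e$;*
2. *$\alpha_e=f_e(1-\varphi_e-\psi_e+\beta_e)$, and $\alpha_ec\le0$ for all $c\in\mathcal C_e$;*
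3. *$\nu\ge\max\{0,\,1-\|\beta\|_1/k\}$.*

**Proof.** Given any two edge vectors $\varphi,\psi$ with entries in $[0,1]$, put $w=1-Q\varphi-Q'\psi$. Let $\beta_e$ be the point of $\mathcal C_e$ nearest to $w_e$, and consider the continuous map

$$
(\varphi,\psi)\longmapsto(Q\varphi+\beta,\ Q'\psi+\beta).
$$

Each $\beta_e$ is either $0$ or $w_e$. The image at $e$ is accordingly

$$
\big((Q\varphi)_e,\ (Q'\psi)_e\big)\quad\text{or}\quad\big(1-(Q'\psi)_e,\ 1-(Q\varphi)_e\big).
$$

Both points lie in $[0,1]^2$. Brouwer's theorem gives a fixed point, which satisfies (5.1). Since $\beta=\varphi-Q\varphi$, property 1 follows.

We have $\alpha_e=f_e(w_e-\beta_e)$, which gives the formula in property 2. The choice of $\beta_e$ gives the stated sign condition, and also $\alpha_e\beta_e=0$. Hence

$$
0\le\langle\{1-\beta(P)\}^2\rangle=\nu-\alpha\cdot\beta=\nu.
$$

Finally, $\nu=1-f\cdot\beta\ge1-\|\beta\|_1/k$. □

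### 5.2. A maximal inequality

The vector $\beta$ will depend on the errors. We therefore need a bound that is uniform in $\beta$ and uses only second moments.

**Lemma 5.2.** *There is a seminorm $W_+$, depending only on $f$, $k$ and $n$, such that*

$$
\Big|\sum_ef_e\varphi_eu_e\Big|\le\|\beta\|_1^{1/2}\,W_+(u) \tag{5.2}
$$

*for every $u$ and every $\beta$ whose vector $\varphi$ has entries in $[0,1]$. Under (2.1),*

$$
E\,W_+(\varepsilon)^2\le36L^3\sigma^2\|f\|_r^2. \tag{5.3}
$$

*The same statements hold for $\psi$, with a seminorm $W_-$.*

**Proof.** *Step 1: reduction to a set of edges.* We have $|\beta_e|\le1$. Put $g_e=(Q\varphi)_e+\operatorname{sgn}\beta_e$, so that $-1\le g_e\le2$ and

$$
\varphi_e=|\beta_e|\,g_e+(1-|\beta_e|)(Q\varphi)_e. \tag{5.4}
$$

For an edge set $A$ and $e\in P$, let $G_A(P,e)$ be the value of $g$ at the last edge of $A$ that $P$ visits up to and including $e$. Set it to zero if there is no such edge. Let $\varphi^A_e$ be its conditional mean given $e\in P$. Then

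$$
\varphi^A_e=1\{e\in A\}\,g_e+1\{e\notin A\}(Q\varphi^A)_e.
$$

Choose $A$ by including each $e$ independently with probability $|\beta_e|$. By acyclicity, $(Q\varphi^A)_e$ does not depend on whether $e\in A$. The mean of $\varphi^A$ thus satisfies the recursion (5.4), and so equals $\varphi$. The mean of $|A|^{1/2}$ is at most $\|\beta\|_1^{1/2}$. It therefore suffices to prove, for each fixed $A$, that

$$
\Big|\Big\langle\sum_{e\in P}G_A(P,e)\,u_e\Big\rangle\Big|\le|A|^{1/2}\,W_+(u). \tag{5.5}
$$

*Step 2: decomposition by size of flow.* For $1\le j\le L$, put

$$
\eta_j=2^{-j}/k,\qquad \mathcal E_j=\{e:f_e\ge\eta_j\},\qquad A_j=A\cap\mathcal E_j,
$$

and let $A_0=\varnothing$. By (4.1), $A_L=A$, and every edge of $A_j\setminus A_{j-1}$ has $f_e\le2\eta_j$. We have $G_A=\sum_jY_j$, where $Y_j=G_{A_j}-G_{A_{j-1}}$ and $|Y_j|\le3$.

Fix $j$. For $e\in P\cap\mathcal E_j$, the *stretch of $e$* is the part of $P$ that starts with $e$ and stops just before the next edge of $\mathcal E_j$, or at $b$ if there is none. The function $Y_j(P,\cdot)$ vanishes before the first stretch and is constant on each stretch.

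For $e\in\mathcal E_j$, let $x_e(e')$ be the conditional probability, given $e\in P$, that $e'$ lies in the stretch of $e$. These nonnegative vectors $x_e$ do not depend on $A$ or $g$. Since $Y_j(P,e)$ depends only on the path up to $e$, the Markov property gives

$$
\Big\langle\sum_{e\in P}Y_j(P,e)\,u_e\Big\rangle=\Big\langle\sum_{e\in P\cap\mathcal E_j}Y_j(P,e)\;x_e\cdot u\Big\rangle. \tag{5.6}
$$

*Step 3: dyadic blocks.* We use the blocking argument of the Rademacher–Menshov inequality. List $P\cap\mathcal E_j$ in path order. A *block* is a part of this list with positions $i2^l+1,\dots,(i+1)2^l$. There are at most $L$ block lengths, and every interval of the list is a disjoint union of at most $2L$ blocks. Put

$$
V_j(P,u)^2=\sum_{\text{blocks }I}\Big(\sum_{e\in I}x_e\cdot u\Big)^2.
$$

The value $Y_j(P,e)$ can be nonzero only when the last visited edge of $A_j$ lies outside $A_{j-1}$. It then stays constant until the next edge of $A_j$. Thus $Y_j$ is supported on $K_j=|P\cap(A_j\setminus A_{j-1})|$ disjoint intervals of the list and is constant on each. Moreover,

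$$
\langle K_j\rangle\le2\eta_j|A_j\setminus A_{j-1}|.
$$

Applying the Cauchy–Schwarz inequality over blocks and then over paths, we bound the absolute value of (5.6) by

$$
3\big\langle(2LK_j)^{1/2}V_j\big\rangle\le6\big\{L\,|A_j\setminus A_{j-1}|\;\eta_j\langle V_j^2\rangle\big\}^{1/2}.
$$

A further application over $j$ proves (5.5) with

$$
W_+(u)^2=36L\sum_{j=1}^L\eta_j\big\langle V_j(P,u)^2\big\rangle.
$$

*Step 4: the second moment.* Fix $j$ again, and put $Z=\sum_{e\in P\cap\mathcal E_j}x_e$. Blocks of equal length are disjoint, and the $x_e$ are nonnegative. Hence (2.1) gives, for each path,

$$
E\,V_j(P,\varepsilon)^2\le\sigma^2\sum_I\Big\|\sum_{e\in I}x_e\Big\|_r^2\le\sigma^2L\|Z\|_r^2.
$$

An edge $e'$ lies in at most one stretch of a path, so

$$
\langle Z(e')\rangle=\sum_{e\in\mathcal E_j}f_e\,x_e(e')\le f_{e'}.
$$

Since $f_e\ge\eta_j$ on $\mathcal E_j$, the same inequality shows that, on every path,

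$$
Z(e')\le\sum_{e\in\mathcal E_j}x_e(e')\le f_{e'}/\eta_j.
$$

Multiplying these bounds gives $\eta_j\langle Z(e')^2\rangle\le f_{e'}^2$. Therefore $\eta_jE\langle V_j^2\rangle\le\sigma^2L\|f\|_r^2$, and summing over $j$ proves (5.3). Reversing the flow gives $W_-$. □

### 5.3. Risk and breakdown point

Define the seminorm

$$
U(u)=|f\cdot u|+\sqrt k\,\Big\{W_+(u)+W_-(u)+\Big(\sum_ef_e^2u_e^2\Big)^{1/2}\Big\}.
$$

**Theorem 5.1.** *Let $m$ and $k$ be integers with $0\le 2m<k\le N$. If $y=\nabla\theta+\varepsilon+o$, where $\varepsilon$ is any vector and $o$ has at most $m$ nonzero entries, then*

$$
|T_k(y)-\Delta|\le\frac{4k}{k-2m}\,U(\varepsilon). \tag{5.7}
$$

*Consequently, in the model (2.1),*

$$
\operatorname{Risk}_m(T_k)\le112^2\,\sigma^2L^3\Big(\frac k{k-2m}\Big)^2kR_k. \tag{5.8}
$$

**Proof.** Put $\lambda_*=U(\varepsilon)/(k-2m)$. We first show that every solution $(\tau,s)$ of (4.2) satisfies

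$$
|\tau-\Delta|\le k\lambda\qquad\text{whenever }\lambda>\lambda_*. \tag{5.9}
$$

Write $d=\tau-\Delta$. The path residual is $\rho(P)=\varepsilon(P)-d-(s-o)(P)$. The optimality conditions are

$$
\langle\rho\rangle=0,\qquad\langle\rho\,1_e\rangle=\lambda z_e,
$$

where $|z_e|\le1$ and $z_e=\operatorname{sgn}s_e$ if $s_e\ne0$.

Let $S$ be the support of $o$. Apply Lemma 5.1 with $\mathcal C_e=\mathbb R$ for $e\in S$, and with $\mathcal C_e=\{-cs_e:c\ge0\}$ for $e\notin S$. Property 2 gives $\alpha_e=0$ on $S$ and $\alpha_es_e\ge0$ elsewhere. Hence $\alpha\cdot(s-o)\ge0$.

Put $x=\|\beta\|_1$. Outside $S$ we have $\beta_ez_e=-|\beta_e|$, so

$$
\beta\cdot z\le2\sum_{e\in S}|\beta_e|-x\le2m-x.
$$

The optimality conditions give $\langle\{1-\beta(P)\}\rho(P)\rangle=-\lambda\,\beta\cdot z$. Substituting the expression for $\rho$, we obtain

$$
d\nu=\alpha\cdot\varepsilon-\alpha\cdot(s-o)+\lambda\,\beta\cdot z\le\alpha\cdot\varepsilon+\lambda(2m-x).
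$$

To bound $\alpha\cdot\varepsilon$, use the formula in property 2. Apply Lemma 5.2 to the terms in $\varphi$ and $\psi$. Apply the Cauchy–Schwarz inequality to the term in $\beta$, noting that $\sum\beta_e^2\le x$. This gives $|\alpha\cdot\varepsilon|\le U(\varepsilon)\max\{1,x/k\}$. For $\lambda>\lambda_*$, it follows that

$$
d\nu<\lambda\big[(k-2m)\max\{1,x/k\}+2m-x\big]. \tag{5.10}
$$

Suppose $d>0$. If $x\ge k$, the right side of (5.10) is $2m\lambda(1-x/k)\le0$, which contradicts $\nu\ge0$. Thus $x<k$, and the right side is $k\lambda(1-x/k)$. Since $\nu\ge1-x/k$, we get $d\le k\lambda$. The same argument applied to $-y$ and its solution $(-\tau,-s)$ gives $-d\le k\lambda$. This proves (5.9).

If $\Lambda=0$, then $\tau_\lambda=T_k$ for all $\lambda>0$, and (5.7) follows from (5.9). Suppose $\Lambda>0$. For every $j$ with $\lambda_j>\lambda_*$, the set $J_j$ contains $\Delta$. It is then nonempty and also contains $T_k$, so $|T_k-\Delta|\le2k\lambda_j$. If $\lambda_*>0$, take the largest such $j$, for which $\lambda_j\le2\lambda_*$. If $\lambda_*=0$, let $j\to\infty$. This proves (5.7).

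Finally, Minkowski's inequality and Lemmas 5.2 and 4.1 give

$$
\{E\,U(\varepsilon)^2\}^{1/2}\le\sigma\|f\|_r\big\{1+\sqrt k\,(12L^{3/2}+1)\big\}\le28\,\sigma L^{3/2}(kR_k)^{1/2}.
$$

Together with (5.7), this proves (5.8). □

**Theorem 5.2.** *Under contamination of the responses, the breakdown point and exact fit point of $T_k$ are at least $\lceil k/2\rceil/n$. For $k=N$, both equal $\lceil N/2\rceil/n$, the largest value possible for an equivariant estimator of $\Delta$.*

**Proof.** Apply (5.7) with $\theta=0$ and $\varepsilon$ equal to the original sample. It shows that fewer than $k/2$ replacements leave $T_k$ bounded. Taking instead $\varepsilon=0$ gives the statement on exact fit.

The upper bound is the argument of Müller (1995) and Mili and Coakley (1996). Orient a minimum cut toward $b$. Form one sample by adding $c$ to $\lceil N/2\rceil$ of its responses, and another by subtracting $c$ from its remaining responses. The two samples differ by $\nabla v$ with $\Delta(v)=c$. An equivariant estimator therefore takes values at them that differ by $c$, which is arbitrary. □

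We now compare the risk of $T_k$ directly with the best possible risk.

**Theorem 5.3.** *Consider the model (2.1) on any network. Let $0<\eta\le1$ and $2m<N$.*

1. *If $m'=\lceil(1+\eta)m\rceil<N/2$ and $k=2m'+1$, then*
$$\operatorname{Risk}_m(T_k)\le C\eta^{-2}L^3\,\mathcal M_{m'}.$$
2. *If $k=2m+1$, then*
$$\operatorname{Risk}_m(T_k)\le C(2m+1)^2L^3\,\mathcal M_m.$$
3. *Put $H=1+\log_2(n^2r_{\max}/r_{\min})$. For every integer $K\ge1$, all but at most $\eta K$ of the integers $m\in[K,2K)$ with $2m<N$ satisfy*
$$\operatorname{Risk}_m(T_k)\le C\eta^{-2}H^2L^3\,\mathcal M_m,\qquad k=2m+1+2\lfloor\eta K/H\rfloor\le N.$$

**Proof.** Parts 1 and 2 follow from Theorems 3.1 and 5.1. In part 1 we use $k/(k-2m)\le1+1/\eta$.

For part 3, put $h=\lfloor\eta K/H\rfloor$. A unit flow has $\sum|f_e|\ge1$, so the finite values of $R_{2m+1}$ lie between $r_{\min}/n$ and $nr_{\max}$. Call $m$ exceptional if $R_{2m+1+2h}>2R_{2m+1}$. If $h=0$, no $m$ is exceptional. Otherwise, along each residue class modulo $h$, the sequence $R_{2m+1}$ doubles at most $H-1$ times while finite and becomes infinite once. Hence there are at most $hH\le\eta K$ exceptional values.

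For every other $m\in[K,2K)$ with $2m<N$, we have $R_k\le2R_{2m+1}<\infty$, so $k\le N$. Also $k\le2(2m+1)$ and

$$
\frac k{k-2m}=1+\frac{2m}{2h+1}\le\frac{5H}\eta.
$$

Theorems 3.1 and 5.1 give the result. □

For equal weights, part 3 gives a factor $C\eta^{-2}L^5$ with no change in the number of outliers. If the hypothesis of Theorem 3.2 holds with $k=4m$, the factor for $T_{4m}$ is $CL^3$, and it applies even when only independent errors are allowed.

### 5.4. The whole state, and injection measurements

Flow estimates for different pairs of nodes need not be consistent with each other. They can be reconciled at the cost of two more logarithms.

**Theorem 5.4.** *For every integer $k\ge1$, there is a regression and scale equivariant estimator $\hat\theta$ of all node values, computable in polynomial time, such that*

$$
\operatorname{Risk}_m(\hat\theta_b-\hat\theta_a)\le C\sigma^2L^5\Big(\frac k{k-2m}\Big)^2kR_k(a,b)
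$$

*for every $m<k/2$ and every pair with $N(a,b)\ge k$.*

**Proof.** We use the following tree embedding theorem. For any metric $d$ on $q\ge2$ points, one can compute in polynomial time a distribution on polynomially many trees with those points as vertices, such that the expected tree distance between any $a$ and $b$ is at most $Cd(a,b)\log q$. Here each tree edge is given its length under $d$. The bound is due to Fakcharoenphol, Rao and Talwar (2004). Gupta (2001) removes auxiliary vertices, and Charikar, Chekuri, Goel, Guha and Plotkin (1998) obtain the small support.

Call two nodes equivalent if they coincide or $N(a,b)\ge k$. This is transitive, since a cut separating $a$ from $c$ separates $b$ from one of them. Within a class, give each pair the length $\{kR_k(a,b)\}^{1/2}$, rounded up to a power of 2. Let $d$ be the resulting shortest path metric.

Estimate $\theta_b-\theta_a$ by adding flow estimates along a shortest path, and use the negative of this sum for $\theta_a-\theta_b$. By Theorem 5.1 and Minkowski's inequality, its root mean squared error is at most

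$$
C\sigma L^{3/2}\frac{k}{k-2m}\,d(a,b).
$$

Choose a root in each class, taking the reference node as the root of its own class. Assign each root its least squares value. For each tree on the class, obtain the other node values by adding the pair estimates along tree edges. Let $\hat\theta$ be the average over the trees. It is equivariant, and Minkowski's inequality with the embedding theorem gives the bound. □

With $k=2m+1$, this single estimator has finite risk for every difference that any estimator can recover with finite risk under $m$ outliers.

A power system also measures injections, each of which is a sum of the line flows at one node. These cannot change the answer much if the relevant lines are metered with comparable accuracy.

**Theorem 5.5.** *Add to the network at most one observation at each node $x$, with regression function $\sum_{e\ni x}w_{xe}(\nabla\theta)_e$ and weight $r_x\ge\kappa^{-1}\sum_{e\ni x}w_{xe}^2r_e$, where $\kappa>0$. Let $\mathcal M^+_m$ be the minimax risk in the enlarged model, with the covariance bound of (2.1) and outliers allowed in all responses. Then*

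$$
\mathcal M_m^+\le\mathcal M_m\le(1+2\kappa)\,\mathcal M^+_{3m}.
$$

**Proof.** Ignoring the added observations gives the first inequality.

For the second, start with network data and append the values $\sum_{e\ni x}w_{xe}y_e$. Each edge has two endpoints, so the enlarged sample has at most $3m$ outliers. A linear combination of its errors with coefficients $c_e,c_x$ has variance at most

$$
\sigma^2\sum_er_e\Big(c_e+\sum_{x\in e}w_{xe}c_x\Big)^2\le(1+2\kappa)\sigma^2\Big(\sum_er_ec_e^2+\sum_xr_xc_x^2\Big),
$$

by the Cauchy–Schwarz inequality. The enlarged sample thus obeys its model with $(1+2\kappa)\sigma^2$ in place of $\sigma^2$. Minimax risks are proportional to $\sigma^2$, which completes the proof. □

### 5.5. Comparison with trimmed and $L_1$ estimators

Both examples below have $r_e=1$ and independent errors.

**Example 3 (Least trimmed squares).** Join $a$ to $b$ by three edges, and $a$ to a third node by $K=n-3\ge3$ edges. The median of the first three observations shows that $\mathcal M_1\le3\sigma^2$. The optimal quantile index of Mili and Coakley (1996) is $n-1$, so least trimmed squares discards one observation.

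Let the first three errors vanish. Let each of the others equal $\pm\sigma\sqrt K$ with probability $1/(2K)$ for each sign, and zero otherwise. Place an outlier of size $\sigma\sqrt K/2$ on an edge $ab$.

With probability at least $1/3$, exactly one error is nonzero. Discarding that observation leaves a residual sum of squares of $\sigma^2K/6$, while retaining it leaves at least $\sigma^2K/2$. The outlier is therefore kept, and the estimate is off by $\sigma\sqrt K/6$. The risk is at least $\sigma^2(n-3)/108$.

**Example 4 ($L_1$ regression).** Join $a$ to $b$ by $K$ bundles of four parallel edges in series, and also by a separate path of $K^2$ edges. Take $\theta=0$, standard Gaussian errors and no outliers. Let $Y$ be the sum of the observations on the long path.

The $L_1$ objective of a bundle is flat between its two middle observations and has absolute slope at least 2 elsewhere. After minimization over its interior nodes, the long path contributes $|Y-\hat\Delta|$. Hence the $L_1$ estimate is $Y$ truncated to the interval between the sum of the lower middle observations and the sum of the upper ones.

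By the law of large numbers, these endpoints are asymptotic to $-cK$ and $cK$ for some $c>0$. Since $Y$ has standard deviation $K$, the mean squared error is at least of order $K^2$. In contrast, $R_4\le K/4$, so $T_4$ has risk $O(K\log^3K)$ even with one outlier. The ratio is at least of order $\sqrt n/\log^3n$.

## 6. Discussion and future work

On a network, the breakdown bound asks whether a unit of current can pass from $a$ to $b$ with no edge carrying more than $1/(2m+1)$ of it. The minimax risk is governed by the energy needed to do so. Under a covariance bound on the errors, convex programming attains this risk up to the factors in Theorem 5.3, on every network and with no search over subsets of observations.

Several questions remain. We do not know whether any logarithmic factor is necessary in (1.1), and we have not optimized the constants. Near the breakdown point, Remark 3.1 and Theorem 5.1 leave a gap between the first and second powers of $k/(k-2m)$. For independent errors, our matching lower bound needs the hypothesis of Theorem 3.2. For Gaussian errors the risk can be smaller, as it already is in the location model. Finally, the results do not cover general contrasts, errors in the network topology, or injections at nodes with unmetered lines.
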